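# Overlapping Spending Limits and Approximate Equilibria in the Adwords Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers on the Internet control their spending with many budgets at once: one for the account, and others for campaigns, regions and times of day. The sets of keywords governed by these budgets overlap. Overlaps turn keywords into complements, and the known algorithms for market equilibrium no longer apply.

We study Fisher markets with divisible goods in which each buyer has linear utility over at most $r$ segments, subject to arbitrary packing constraints on the money she spends and on the quantities she consumes. The model contains spending constraint step utilities and separable piecewise-linear concave utilities, together with spending limits on any family of sets of goods.

We give a deterministic polynomial time algorithm that sells every good exactly, respects every spending limit, and gives every buyer utility within a factor $(2+o(1))\ln\ln r$ of the best she can afford at the computed prices. The algorithm is an ascending auction followed by a short descending one. A second algorithm achieves the factor $O(\log k)$ when each segment occurs in at most $k$ constraints. In contrast, replacing each buyer by a demand rule that obeys weak gross substitutability, or the law of demand, loses a factor $\Omega(\sqrt r)$ in the worst case.

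**Key words:** Approximate market equilibrium, Fisher's model, spending constraints, overlapping budgets, adwords market, auction algorithms.

**MSC Classification Codes:** 91B50, 91B26, 68W25.

## 1 Introduction

The algorithmic theory of market equilibrium has to balance two demands. A model should let buyers say what they want, and it should let the seller compute prices. Vazirani [15] struck one such balance with spending constraint utilities, under which a buyer limits the money she spends on each good at each rate. He proposed them for the adwords market and gave a polynomial time algorithm, which rests on weak gross substitutability.

Two features of that market are discussed in [15] but are not covered by its algorithm. First, advertisers place spending limits on *sets* of keywords. Second, their utility may be concave in the *quantity* they receive. Either feature can destroy gross substitutability.

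In this paper we allow both, in general form. A buyer may impose any system of packing constraints on her spending, and any other such system on her consumption. Exact equilibria are then PPAD-hard to find, so we relax one requirement. Goods must still clear exactly and spending limits must still hold exactly, but a buyer's bundle need only be optimal within a factor $\alpha$.

If each buyer has at most $r$ segments (roughly, bids), the factor $\alpha=r$ is trivial. We know of no better bound in the literature for this model. Our main result is that $\alpha=(2+o(1))\ln\ln r$ can be achieved in polynomial time. This factor is independent of the numbers of buyers, goods and constraints, and of the magnitudes in the input. We also obtain $\alpha=O(\log k)$ when each segment occurs in at most $k$ constraints. Whether a constant factor is possible for all markets remains open.

### 1.1 Comparison with earlier work

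For spending constraint utilities without limits on sets, Birnbaum, Devanur and Xiao [3] found a convex program and Végh [17] found a strongly polynomial algorithm. Bei, Garg and Hoefer [1] gave ascending price algorithms for exchange markets with gross substitutes or spending constraint utilities.

For separable piecewise-linear concave utilities, which our model contains, equilibrium is PPAD-hard [5, 16]. Deligkas, Fearnley, Hollender and Melissourgos [6] show that hardness persists when bundles need only be optimal within a small constant factor. They assume the PCP-for-PPAD conjecture, a proof of which has been announced in [12]. So $\alpha$ cannot be expected to approach 1.

When each buyer has a single ordinary budget, maximizing Nash welfare gives the factor 2 for concave utilities; see Garg, Tao and Végh [8]. The difficulty here is therefore caused by the general spending limits. In Section 3 we show that neither convex programs of this kind nor gross substitutes can represent such limits, even approximately.

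Jalota, Pavone, Qi and Ye [10] study Fisher markets with linear constraints on quantities and one budget per buyer. Kell and Panigrahi [11] study overlapping budgets in the online adwords problem and obtain a tight logarithmic competitive ratio. In their setting the payments are given and the objective is total revenue. In ours the prices must be found, and the guarantee is for each buyer separately.

### 1.2 Consequences for the adwords market

Consider an advertiser who values clicks on three keywords equally. She allows one dollar for keywords 1 and 2 together, and one dollar for keywords 2 and 3 together. At prices $(3,2,3)$ she buys keywords 1 and 3. At prices $(12,2,3)$ she buys only keyword 2. A rise in the first price has thus removed her demand for the third keyword.

Such overlaps arise as soon as an advertiser budgets both by product and by region. If each keyword lies in a bounded number of her limits, our second algorithm gives a constant factor. Our first algorithm needs no such assumption, and its factor is below 17 for advertisers with up to a million segments.

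### 1.3 Outline of the algorithmic ideas

In an ascending auction, a buyer who switches bundles may abandon goods whose prices she helped to raise. Those goods are then left unsold. Our first algorithm permits this, bounds the damage, and then repairs it.

In the *ascending phase*, buyers place deposits on goods. As in the trading post of Shapley and Shubik [14], a price is proportional to the total deposit on the good. A buyer whose deposits do not cover a nearly optimal bundle doubles the ones that constrain her. This rule is adapted from the congestion balancing technique of Bernstein, Probst Gutenberg and Saranurak [2] for decremental matching. Whatever the others do, each buyer acts only $O(\log^2r)$ times for a fixed accuracy. So she could pay all her deposits if they were divided by $O(\log^2 r)$.

In the *descending phase*, the prices of unsold goods fall geometrically. Before each reduction the buyers take turns choosing from what is left, and each choice compensates the buyer for what the reduction adds to her optimum. The loss is proportional to the logarithm of the total reduction. A reduction by $O(\log^2r)$ suffices, since the depositors can then afford whatever remains. This is the source of the factor $\log\log r$.

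Our second algorithm only lowers prices, and it lets buyers return goods. It combines the exponential shadow prices of Buchbinder and Naor [4] with free disposal as in [7]. Its rule for returns resembles the pruning step of Paz and Schwartzman [13] for streaming matching.

## 2 Fisher's model with general spending limits

There is a set $A$ of $n$ divisible goods, each in unit supply, and a set $B$ of $n'$ buyers. An additional good 0 stands for money that is kept. Its price is 1 and its supply is unlimited.

Buyer $i$ owns a nonempty set of *segments*. Segment $s$ has a good, $\mathrm{good}(s)\in A\cup\{0\}$, and a rational *rate* $u_s>0$. Let $S_j$ be the set of segments of good $j$, over all buyers. We assume $S_j\neq\emptyset$ for every $j\in A$. Prices are positive, and $p_s$ denotes the price of $\mathrm{good}(s)$.

A *bundle* for $i$ is a nonnegative vector $x$ of quantities indexed by her segments. Its *cost vector* is $p\circ x=(p_sx_s)_s$. The buyer specifies two nonnegative rational matrices $C^i$ and $D^i$, which define

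$$P_i=\{y\ge0 : C^iy\le \mathbf 1\},\qquad X_i=\{x\ge0 : D^ix\le\mathbf 1\}.$$

The rows of $C^i$ are her *spending limits*. We assume that $C^i$ has no zero column, which is true whenever she has an overall budget. Bundle $x$ is *affordable* if $p\circ x\in P_i$.

The rows of $D^i$, if there are any, limit what she can usefully consume. She may discard goods, so her utility is

$$f_i(x)=\max\{u\cdot x' : x'\in X_i,\ x'\le x\}.$$

Let $F_i(p)=\{x\in X_i : p\circ x\in P_i\}$. The largest utility of an affordable bundle is

$$\mathrm{opt}_i(p)=\max\{u\cdot x : x\in F_i(p)\}.$$

The step utilities of [15], including utility for money, are the case of a budget and one spending limit per segment. Separable piecewise-linear concave utilities are the case of a budget and one quantity limit per segment. A spending limit on a set of goods is one more row of $C^i$.

Prices $p$ and bundles $(x^i)_{i\in B}$ form an *$\alpha$-approximate equilibrium* if:

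- every good is sold exactly, i.e., the quantities on the segments of $S_j$ sum to 1 for each $j\in A$;
- every bundle $x^i$ is affordable;
- every buyer has $f_i(x^i)\ge \mathrm{opt}_i(p)/\alpha$.

A buyer need not exhaust her budget. For $\alpha=1$ these are the usual equilibrium conditions.

Let $r\ge2$ bound the number of segments of any one buyer, and put $\Delta=\lceil\log_2 (2r)\rceil$. Let $k\ge2$ bound the number of nonzero entries that any one segment has in $C^i$ and $D^i$ together.

**Theorem 1** *For every market as above and every integer $q\ge1$, an $\alpha$-approximate equilibrium with*

$$\alpha\le\left(1+\frac1q\right)^3\Big(2+2\ln\big((q+1)\Delta\big)\Big)$$

*can be computed in time polynomial in $q$ and the input size. For $q=\lceil\log_2\Delta\rceil$, the bound is $(2+o(1))\ln\ln r$ as $r\to\infty$.*

**Theorem 2** *For every market as above, an $\alpha$-approximate equilibrium with $\alpha\le 48\lceil\log_2(1+16k^2)\rceil$ can be computed in polynomial time.*

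The guarantee of Theorem 1 is proved in Sections 5 to 7, and that of Theorem 2 in Section 8. Section 9 bounds both running times.

## 3 The limited expressivity of substitutes and convex programs

A natural approach is to replace each buyer by a proxy that existing algorithms can handle. We show that the two standard kinds of proxy lose a polynomial factor. The later sections do not depend on this one.

Consider a buyer with one segment per good, all of rate 1, and no quantity limits. A *demand rule* assigns her an affordable bundle $x(p)$ for every price vector $p$. It is *$\alpha$-optimal* if this bundle always has utility at least $\mathrm{opt}(p)/\alpha$.

The rule satisfies *weak gross substitutability* if $x_j(p')\ge x_j(p)$ whenever $p'\ge p$ and $p'_j=p_j$. The next proof adapts the averaging argument of Immorlica, Mahdian and Mirrokni [9] for cross-monotonic cost sharing.

**Proposition 3** *For every $r=m^2$ there is a buyer with $r$ goods and one-dollar limits on sets of goods, such that every $\alpha$-optimal rule satisfying weak gross substitutability has $\alpha\ge\sqrt r/3$.*

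**Proof :** Arrange the goods in an $m\times m$ array. Put a limit of one dollar on every *transversal*, i.e., every set with one good from each row. For a set $S$, let $p^S$ be 1 on $S$ and $m^2$ elsewhere.

Choose a transversal $\tau$ and a row $R$ independently and uniformly. Let $j$ be their common good, and let $S=\tau\cup R$. Substitutability gives $x_j(p^S)\le x_j(p^\tau)$. By the limit on $\tau$, the expectation of $x_j(p^\tau)$ is at most $1/m$.

Given $R$ and $S$, the good $j$ is uniform in $R$. Hence the expected total quantity bought from $R$ at prices $p^S$ is at most 1. Fix an outcome in which this quantity is at most 1.

The goods of $\tau$ contribute utility at most 1. So do the goods outside $S$, since each receives at most one dollar. The rule therefore obtains at most 3. Buying all of $R$ is affordable and yields $m$. △

A rule satisfies the *law of demand* if $(p'-p)\cdot(x(p')-x(p))\le0$ for all $p,p'$. Convex programs of the Eisenberg-Gale type produce such rules. Indeed, if $\sum_ig_i(x^i)$ is maximized subject to supply and $p$ is the vector of multipliers, then $x^i$ maximizes $g_i(x)-p\cdot x$. Adding the optimality inequalities at $p$ and $p'$ gives the law.

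**Proposition 4** *For every $r$ there is a buyer with $r$ goods and one weighted spending limit, such that every $\alpha$-optimal rule satisfying the law of demand has $\alpha\ge r/4$.*

**Proof :** Let $d=2r$ and $M=d^{r+1}$. The limit is $\sum_{t=1}^r y_t/M^t\le1$. Writing $\rho_t=p_t/M^t$, a bundle is affordable iff $\sum_t\rho_tx_t\le1$, and the optimum is $1/\min_t\rho_t$.

Suppose $\alpha<r/4$. Take $\rho_t=d^t$, and let $x$ be the demand at these prices. Fix $s$, and let $x'$ be the demand at the prices $p'$ given by

$$\rho'_t=d^{s+1}\ \ (t<s),\qquad \rho'_s=2d^s,\qquad \rho'_t=d^t\ \ (t>s).$$

At $p'$ the optimum is $1/(2d^s)$, and the goods other than $s$ contribute at most $d^{-s-1}$. Hence

$$d^sx'_s\ge \frac1{2\alpha}-\frac1d>\frac3{2r}.$$

The law of demand and the bound $\sum_tx_t\le1/d$ give

$$M^sd^s(x'_s-x_s)\le\sum_{t<s}p'_tx_t\le M^{s-1}d^s .$$

So $d^s(x'_s-x_s)\le d^s/M\le 1/(2r)$. It follows that $\rho_sx_s>1/r$ for every $s$, and $x$ is not affordable. △

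## 4 Basic terminology and two lemmas

The sets $P_i$, $X_i$ and $F_i(p)$ are convex, contain 0, and are closed under decreasing a coordinate towards 0. For a segment $s$ of buyer $i$, let

$$c_s=\max\{y_s : y\in P_i\}>0$$

be the most she can spend on it. By convexity, $(c_s/r)_s\in P_i$.

For $Z\subseteq A$, let $\mathrm{opt}_i(p;Z)$ be the maximum of $u\cdot x$ over bundles in $F_i(p)$ that contain only goods of $Z$.

**Lemma 5** *The following hold:*

*(a) If $p\le p'$, then $F_i(p')\subseteq F_i(p)$.*

*(b) If $p'\le\kappa p$ with $\kappa\ge1$, then $\mathrm{opt}_i(p')\ge\mathrm{opt}_i(p)/\kappa$.*

*(c) If $p'$ is obtained from $p$ by dividing the prices in $Z$ by $1+\varepsilon$, where $\varepsilon>0$, then*

$$\mathrm{opt}_i(p')\le\mathrm{opt}_i(p)+\varepsilon\,\mathrm{opt}_i(p;Z).$$

**Proof :** Part (a) is immediate. For (b), note that $x\in F_i(p)$ implies $x/\kappa\in F_i(p')$.

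For (c), take $x\in F_i(p')$ and divide its quantities of the goods in $Z$ by $1+\varepsilon$. The result $x'$ satisfies $x'\le x$ and $p\circ x'=p'\circ x$, so it lies in $F_i(p)$. So does its restriction $x''$ to the goods of $Z$. Finally, $x=x'+\varepsilon x''$. △

**Lemma 6** *Let $x$ maximize $u\cdot x$ over $F_i(p)$ subject to finitely many additional linear inequalities. If $x'\in F_i(p)$ satisfies those additional inequalities that are tight at $x$, then $u\cdot x'\le u\cdot x$.*

**Proof :** For small $\delta>0$, the point $(1-\delta)x+\delta x'$ satisfies all the constraints. △

## 5 Algorithm 1

Put $\varepsilon=1/q$ and $K=(q+1)^2\Delta^2$. Let $T$ be the least integer with $(1+\varepsilon)^T\ge K$, and let

$$\theta=\frac1{2+\varepsilon T}.$$

Each buyer's spending limits will be divided into $T+2$ shares. A share $\theta$ pays for the bundle found in the ascending phase. A share $\varepsilon\theta$ is used in each of the $T$ descending rounds. The last share $\theta$ pays for leftovers.

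### 5.1 The ascending phase

Each segment has a *deposit* $z_s$, initially $c_s/r$. Throughout this phase the prices are

$$p_j=\theta\sum_{s\in S_j}z_s\qquad(j\in A).$$

A bundle $x\in F_i(p)$ is *covered* if $p_sx_s\le z_s$ for all segments $s$ of $i$. Buyer $i$ is *content* if some covered bundle has utility at least $(1+\varepsilon)^{-2}\,\mathrm{opt}_i(p)$.

While some buyer is not content, one such buyer makes a *raise*:

- She computes a covered bundle $x$ of maximum utility.
- She doubles $z_s$ on each of her segments with $p_sx_s=z_s$. The prices are then updated.

Let $\bar p$ be the prices when every buyer is content, and let $\bar x^i$ be a best covered bundle of $i$ at that time. The deposits do not change afterwards.

### 5.2 The descending phase

Allocate $\theta\bar x^i$ to each buyer $i$. The supply suffices, since the amount of good $j$ allocated is at most $\theta\sum_{s\in S_j}z_s/\bar p_j=1$. From now on, $b_j$ denotes the amount of good $j$ not yet allocated.

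Put $p^0=\bar p$. For $t=1,\dots,T$, execute the following *round*:

- The buyers take turns in any order. Buyer $i$ chooses $x^{i,t}\in F_i(p^{t-1})$ of maximum utility, subject to $\varepsilon\theta x^{i,t}$ containing at most $b_j$ units of each good $j\in A$. She is allocated $\varepsilon\theta x^{i,t}$, and the amounts $b_j$ are updated.
- After the last turn, let $Z_t=\{j\in A : b_j>0\}$. Obtain $p^t$ from $p^{t-1}$ by dividing the prices in $Z_t$ by $1+\varepsilon$.

Finally, distribute what is left of each good $j\in Z_T$ among the segments of $S_j$, in proportion to their deposits. Output the prices $p^T$ and each buyer's total allocation.

## 6 Bounding the deposits

Let $z^i$ be the vector of deposits of buyer $i$. The ascending phase has two invariants.

**Invariant 1:** $c_s/r\le z_s\le 2c_s$ for every segment $s$.

**Invariant 2:** If buyer $i$ has made $N$ raises, then $z^i\in(N+1)P_i$.

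**Lemma 7** *Both invariants hold throughout. Each deposit is doubled at most $\Delta$ times, and the ascending phase terminates.*

**Proof :** Both invariants hold initially. In a raise, $z_s$ is doubled only if $z_s=p_sx_s\le c_s$. This gives Invariant 1, and hence the bound on doublings. The vector added to $z^i$ is at most $p\circ x\in P_i$, which gives Invariant 2.

If a raise doubled no deposit, Lemma 6 would give $u\cdot x=\mathrm{opt}_i(p)$, and the buyer would have been content. So every raise doubles some deposit, and there are finitely many raises. △

This count would allow a buyer to make $r\Delta$ raises. The next lemma improves it to a polylogarithmic bound.

**Lemma 8** *Each buyer makes at most $K-1$ raises. Hence $z^i\in KP_i$ at the end of the ascending phase.*

**Proof :** Fix buyer $i$, and let $H_0>0$ be her optimum at the initial prices. Prices never fall in this phase, and by Invariant 1 they rise by a factor of at most $2r$. By Lemma 5, her optimum is nonincreasing and stays in $[H_0/(2r),H_0]$.

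Assign a raise of $i$ to *epoch* $e$ if her optimum just before the raise lies in

$$\big(H_0(1+\varepsilon)^{-e-1},\ H_0(1+\varepsilon)^{-e}\big].$$

Since $(1+\varepsilon)^q\ge2$, there are at most $q\Delta+1$ epochs.

Fix a nonempty epoch $e$, and put $H=H_0(1+\varepsilon)^{-e}$. Let $p^*$ be the prices just before the *last* raise of this epoch, and let $x^*\in F_i(p^*)$ be optimal. Then $u\cdot x^*>H/(1+\varepsilon)$.

Consider any raise in the epoch. Let $p\le p^*$ be the prices just before it, $x$ the covered bundle it computes, and $Q$ the set of segments it doubles. Obtain $x'$ from $x^*$ by setting the coordinates in $Q$ to zero. Then $x'\in F_i(p^*)\subseteq F_i(p)$, and $x'$ satisfies every covering inequality that is tight at $x$. Lemma 6 and the buyer's discontent give

$$u\cdot x'\le u\cdot x<\frac{H}{(1+\varepsilon)^2}<\frac{u\cdot x^*}{1+\varepsilon}.$$

Therefore

$$\sum_{s\in Q}u_sx^*_s>\frac{\varepsilon}{1+\varepsilon}\,u\cdot x^*=\frac{u\cdot x^*}{q+1}.$$

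Sum this inequality over the raises of the epoch. Each segment is doubled at most $\Delta$ times, so the left sides total at most $\Delta\,u\cdot x^*$. The epoch thus has at most $(q+1)\Delta$ raises.

As $\Delta\ge2$, the total number of raises is at most $(q+1)\Delta(q\Delta+1)\le K-1$. Invariant 2 gives the last assertion. △

The proof does not use the value of $\theta$. The ascending phase alone therefore gives nearly optimal bundles, if goods may be sold only in part.

**Corollary 9** *In time polynomial in $q$ and the input size, one can find prices and affordable bundles such that every buyer obtains at least $(1+1/q)^{-3}$ times her optimum, no good is oversold, and at least $1/((q+1)^3\Delta^2)$ of every good is sold.*

**Proof :** Run the ascending phase with $\theta=1$. On each segment $s$, give its owner $i$ the quantity

$$\frac{1}{1+\varepsilon}\left(\bar x^i_s+\frac{\varepsilon z_s}{K\bar p_s}\right).$$

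The cost vector is a convex combination of $\bar p\circ\bar x^i$ and $z^i/K$, so it lies in $P_i$. The utility is at least $u\cdot\bar x^i/(1+\varepsilon)$. The amount sold of each good lies between $\varepsilon/((1+\varepsilon)K)$ and 1. The running time is bounded in Section 9. △

## 7 Termination with all goods sold

We return to the value of $\theta$ fixed in Section 5. Let

$$v^i=\theta\bar x^i+\varepsilon\theta\sum_{t=1}^Tx^{i,t}$$

be the allocation of buyer $i$ before the leftovers are distributed.

**Lemma 10** *Algorithm 1 sells every good exactly, and every final bundle is affordable at prices $p^T$. Moreover, $v^i\in X_i$.*

**Proof :** No step exceeds the supply, and the last step distributes all that remains.

Prices only fall in the descending phase. By Lemma 5(a), $\bar x^i$ and every $x^{i,t}$ lie in $F_i(p^T)$. Their coefficients in $v^i$ sum to $\theta(1+\varepsilon T)=1-\theta$. Hence $v^i\in(1-\theta)F_i(p^T)$. In particular $v^i\in X_i$, and its cost vector lies in $(1-\theta)P_i$.

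A good $j\in Z_T$ belongs to every $Z_t$, so

$$p^T_j\le\frac{\bar p_j}{K}=\frac\theta K\sum_{s\in S_j}z_s.$$

The leftover given to segment $s$ therefore costs at most $\theta z_s/K$. By Lemma 8, the cost vector of $i$'s leftovers lies in $\theta P_i$. Her total cost vector lies in $(1-\theta)P_i+\theta P_i=P_i$. △

**Lemma 11** *The final bundle of buyer $i$ has utility at least $\theta(1+\varepsilon)^{-2}\,\mathrm{opt}_i(p^T)$.*

**Proof :** Consider her turn in round $t$. If the supply inequality of good $j$ is tight at $x^{i,t}$, then $j$ is exhausted after her turn, so $j\notin Z_t$. Every bundle containing only goods of $Z_t$ therefore satisfies all the tight supply inequalities. By Lemma 6,

$$u\cdot x^{i,t}\ge\mathrm{opt}_i(p^{t-1};Z_t).$$

Lemma 5(c) now gives $\mathrm{opt}_i(p^t)\le\mathrm{opt}_i(p^{t-1})+\varepsilon\,u\cdot x^{i,t}$. Sum over $t$, and use the fact that she was content at $\bar p$:

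$$\mathrm{opt}_i(p^T)\le(1+\varepsilon)^2\,u\cdot\bar x^i+\varepsilon\sum_{t=1}^Tu\cdot x^{i,t}\le\frac{(1+\varepsilon)^2}{\theta}\,u\cdot v^i.$$

Her final bundle contains $v^i\in X_i$, so its utility is at least $u\cdot v^i$. △

Since $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, we have $\varepsilon T\le\varepsilon+(1+\varepsilon)\ln K$. The output is therefore an $\alpha$-approximate equilibrium with

$$\alpha=(1+\varepsilon)^2(2+\varepsilon T)\le(1+\varepsilon)^3(2+\ln K).$$

This is the bound of Theorem 1. For $r=10^6$ and $q=20$ it is less than 17.

## 8 Segments that occur in few constraints

### 8.1 Algorithm 2

Put $\beta=3\lceil\log_2(1+16k^2)\rceil$, so that $\beta\ge4\ln(1+16k^2)$. The *floor* of good $j\in A$ is

$$\underline p_j=\frac1{2r}\sum_{s\in S_j}c_s.$$

Its initial price is $2^\Delta\underline p_j$, which is at least $\sum_{s\in S_j}c_s$. Initially nothing is allocated.

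Let $\ell$ range over the rows of both matrices of a buyer. At the current prices, put $a_{\ell s}=C^i_{\ell s}p_s$ for a spending row and $a_{\ell s}=D^i_{\ell s}$ for a quantity row. Then

$$F_i(p)=\Big\{x\ge0 : \sum_sa_{\ell s}x_s\le1\text{ for all }\ell\Big\}.$$

Each row has a *shadow price* $\lambda_\ell$, which never decreases. All rows of buyer $i$ start at the same value. It is the largest power of two for which their sum is at most a quarter of her optimum at the initial prices. Let $\hat\lambda_\ell$ denote $\lambda_\ell$ rounded down to a power of two.

Segment $s$ is *attractive* if $\sum_\ell a_{\ell s}\hat\lambda_\ell<u_s$. A good is *available* if some of it is unallocated; money is always available. The algorithm repeats the following events, giving priority to the first.

- **Event 1:** Some attractive segment $s$ has an available good. Its owner buys an amount $\delta$ on $s$. Each row with $a_{\ell s}>0$ has its shadow price increased by
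$$\beta\left(a_{\ell s}\hat\lambda_\ell+\frac{u_s}k\right)\delta,$$
where $\hat\lambda_\ell$ is the value before the event. The amount $\delta$ is the least one at which the good runs out or some $\lambda_\ell$ reaches $2\hat\lambda_\ell$.

  The purchase forms a *lot*, with which we record the coefficients $a_\ell=a_{\ell s}$ at this time. After updating the rounded shadow prices, the buyer returns every lot whose segment $s'$ and recorded coefficients satisfy $a_\ell\hat\lambda_\ell\ge16k\,u_{s'}$ for some row $\ell$.

- **Event 2:** Event 1 does not apply, and some available good in $A$ is priced above its floor. Its price is halved.

When neither event applies, we say that *trading ends*. What is left of each good $j$ is then distributed among the segments of $S_j$ in proportion to $c_s$.

### 8.2 Analysis

**Lemma 12** *The number of events is polynomial in the input size.*

**Proof :** Event 2 occurs at most $n\Delta$ times.

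A shadow price rises only when $\hat\lambda_\ell<u_s/a_{\ell s}$ for some $s$ with $a_{\ell s}>0$. Prices stay at or above their floors, and the initial shadow prices have polynomial encoding length. So each $\hat\lambda_\ell$ doubles only polynomially many times.

An occurrence of Event 1 that doubles no $\hat\lambda_\ell$ exhausts a good and causes no return. At most $n$ such occurrences can take place without an intervening doubling. △

**Lemma 13** *Between events, the lots held by buyer $i$ form a bundle in $\frac12F_i(p)$.*

**Proof :** Fix a row $\ell$. Let $\lambda^*$ be its present shadow price, and put $\mu=\lambda^*/(16k^2)$.

Consider a lot that is still held, with segment $s$, amount $\delta$ and recorded coefficient $a_\ell>0$. It has not been returned, so $16k\,u_s>a_\ell\lambda^*/2$, i.e., $u_s/k>a_\ell\mu/2$.

View its purchase as a continuous process. The rounded value used in the purchase was at least half of $\lambda_\ell$ throughout. So $\lambda_\ell$ grew at a rate of at least $\frac\beta2a_\ell(\lambda_\ell+\mu)$ per unit bought. The purchase thus raised $\ln(\lambda_\ell+\mu)$ by at least $\beta a_\ell\delta/2$.

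Over the run so far, this logarithm has risen by at most

$$\ln\frac{\lambda^*+\mu}{\mu}=\ln(1+16k^2)\le\frac\beta4.$$

Hence $\sum a_\ell\delta\le1/2$, where the sum is over the lots held. Prices have only fallen, so the present coefficients are at most the recorded ones. △

Let $p$ be the final prices, $\lambda^{\mathrm{end}}_\ell$ the final shadow prices, and $\Lambda_i$ their sum over the rows of buyer $i$.

**Lemma 14** $\mathrm{opt}_i(p)\le2\Lambda_i$.

**Proof :** We claim that $\sum_\ell a_{\ell s}\lambda^{\mathrm{end}}_\ell\ge u_s/2$ for every segment $s$. If its good is available when trading ends, then $s$ is not attractive, and the claim follows.

Otherwise its good $j$ is exhausted. By Lemma 13, the lots on any segment $s'$ cost at most $c_{s'}/2$. So $j$ cannot be exhausted at its initial price, and its price has been halved at least once.

Just before the last halving, $j$ was available and Event 1 did not apply. So $s$ was not attractive then. Since that time its coefficients have fallen by a factor of at most 2, and no shadow price has fallen. This proves the claim.

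For any $x\in F_i(p)$ we now have

$$u\cdot x\le2\sum_\ell\lambda^{\mathrm{end}}_\ell\sum_sa_{\ell s}x_s\le2\Lambda_i. \qquad\triangle$$

**Lemma 15** *When trading ends, the lots held by $i$ have utility at least $\mathrm{opt}_i(p)/(16\beta)$.*

**Proof :** Call $u_s\delta$ the *worth* of a lot. Its segment was attractive when it was bought, and occurs in at most $k$ rows. So the purchase raised the sum of shadow prices by at most $2\beta u_s\delta$.

Prices have only fallen, so the initial sum of shadow prices was at most $\mathrm{opt}_i(p)/4$. By Lemma 14 this is at most $\Lambda_i/2$. Hence the lots ever bought by $i$ have total worth at least $\Lambda_i/(4\beta)$.

Charge each returned lot to one row that caused its return. Fix a row $\ell$ that is charged. Among the lots charged to it, take the one bought last, with segment $s$ and recorded coefficient $a_\ell$. Its return implies $16k\,u_s\le a_\ell\lambda^{\mathrm{end}}_\ell$. When its purchase began we had $a_\ell\hat\lambda_\ell<u_s$. So at the end of that purchase

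$$\lambda_\ell<\frac{2u_s}{a_\ell}\le\frac{\lambda^{\mathrm{end}}_\ell}{8k}.$$

Every lot charged to $\ell$ had been bought by then, and each had raised $\lambda_\ell$ by at least $\beta/k$ times its worth. These lots therefore have total worth at most $\lambda^{\mathrm{end}}_\ell/(8\beta)$.

Summing over the rows, the returned lots have worth at most $\Lambda_i/(8\beta)$. The lots still held have worth at least $\Lambda_i/(8\beta)$, and they form a bundle in $X_i$ by Lemma 13. Lemma 14 completes the proof. △

When trading ends, every available good in $A$ is at its floor. The leftover given to segment $s$ thus costs at most $c_s/(2r)$, and the cost vector of $i$'s leftovers lies in $\frac12P_i$. Together with Lemma 13, this shows that her final bundle is affordable. All goods are sold, so Lemma 15 gives a $16\beta$-approximate equilibrium. This is the bound of Theorem 2.

## 9 The running time

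**Lemma 16** *Algorithm 1 runs in time polynomial in $q$ and the input size. Algorithm 2 runs in time polynomial in the input size.*

**Proof :** The ascending phase makes fewer than $n'K$ raises. Finding the next raise, or verifying that every buyer is content, takes at most $2n'$ linear programs. Every deposit has the form $2^ec_s/r$ with $0\le e\le\Delta$, so these programs have polynomial size.

The descending phase solves $n'T$ linear programs, where $T=O(q\log K)$. We always choose an optimal vertex. The constraint matrices have polynomial encoding length, since every price has the form $\bar p_j(1+\varepsilon)^{-e}$ with $0\le e\le T$. The quantities allocated earlier enter only through the right-hand sides $b_j$. By Cramer's rule, each turn multiplies a common denominator of all allocated quantities by an integer with polynomially many bits.

In Algorithm 2, each price is a floor times a power of two. Each $\hat\lambda_\ell$ is a power of two with polynomially bounded exponent. So the growth rates $\beta(a_{\ell s}\hat\lambda_\ell+u_s/k)$ have polynomial encoding length throughout. Event 1 computes $\delta$ with at most one division by such a rate, and updates each shadow price with one multiplication by such a rate. It therefore adds polynomially many bits to a common denominator of all amounts and shadow prices. Lemma 12 bounds the number of events.

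In both algorithms the magnitudes are at most exponential in the input size, so all numbers have polynomial length. △

This completes the proofs of Theorems 1 and 2.

## 10 Open Problems

The main question is whether a constant factor can be achieved in every market of Section 2. The lower bound of [6] is only a small constant. Propositions 3 and 4 restrict demand rules that are fixed buyer by buyer, and they are not complexity lower bounds. The descending phase identifies one sufficient target. A constant factor would follow from any efficient way of finding deposits within a constant multiple of $P_i$ that cover a constant fraction of every buyer's optimum.

A second question is whether Theorems 1 and 2 have a common strengthening with factor $O(\log\log k)$.

Our model allows complementarities that arise from constraints. Lemmas 5(c) and 8 use the fact that the utility of a feasible bundle is a sum over its segments. They do not extend to goods that are useful only together, as under Leontief utilities. With a single ordinary budget the factor 2 is available for all concave utilities, and it would be interesting to know whether any polylogarithmic factor is possible for them under general spending limits.

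Finally, in the exchange model a buyer's limits would scale with her income. Her optimum then need not decrease as prices rise, and a different measure of progress is required.
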